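\documentclass[11pt]{article}
\usepackage[margin=23mm,paper=a4paper]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\gap}{gap}

\title{Warm-Start Semidefinite Programming in Almost-Linear Total Time\\ with Nested Centering and Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
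\noindent
Semidefinite programs (SDPs) often arrive in sequences, each instance adding variables or constraints to the last. Warm-starting accelerates sketched solvers on such sequences in experiments, but their guarantees still charge at least linear time for every re-solve. We show that the entire sequence can be solved approximately in almost the time needed to read it. Our algorithm, Nested Centering with Sketching (NCS), handles SDPs with bounded diagonal and arbitrary equality and inequality constraints. After every insertion it holds an explicit low-rank solution that meets the objective and each individual constraint to within $\eps$ times the $\ell_1$ norm of its coefficients. For a sequence of total size $N$ that is fixed in advance and revealed online, the total time is $N^{1+o(1)}\eps^{-\cO(1)}$. For constant $\eps$, the time remains $N^{1+o(1)}$ when each insertion is chosen after inspecting the current solution, as in interactive and cutting-plane applications. On sparse systems we prove a finer bound: up to a subpolynomial factor, the cost is the number of insertions plus the squared distance from the warm start to the final feasible set.
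\end{abstract}

\section{Introduction}

Many uses of semidefinite programming involve a long sequence of related problems. A cutting-plane method adds a violated inequality and solves again. A branch-and-bound search fixes an entry of the matrix variable. An interactive clustering system receives new records, together with corrections that must be honored~\cite{AMYM}. In each case one hopes that the previous solution makes the next one cheap.

For a single instance at moderate accuracy, scalable methods are well developed. Several families of combinatorial relaxations can be solved in nearly linear time~\cite{AK,Steurer,LP}, and sketching removes the need to store the matrix variable~\cite{YTFUC,SNS}. However, these methods touch the whole problem in every iteration. Over a sequence of total size $N$, even one iteration per insertion adds up to order $N^2$ time.

Angell and McCallum~\cite{AM} brought sketching and warm starts together. Their spectral bundle method, USBS, accepts both equality and inequality constraints, and they report large gains from warm-starting when vertices are added to a graph or a user adds constraints to an entity resolution problem. Their convergence theorem concerns one instance and does not quantify these gains. This leaves a basic question: \emph{can a sketched, warm-started solver handle a whole sequence of SDPs for about the cost of one?}

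If only the average violation mattered, one could ignore new constraints until they made up an $\eps$ fraction of the input. The entity resolution experiments in~\cite{AM} require every constraint to hold approximately, and this makes the question difficult. A single insertion can force a constant fraction of the solution to change. Small repairs must be found without reading the rest of the problem, and must not keep undoing one another. Finally, a user who sees the solution also learns about the sketch, so the usual independence assumption for random projections fails.

\paragraph{Contributions.}
We answer the question affirmatively for SDPs with bounded diagonal, with errors measured against the entrywise $\ell_1$ norm of the data.
\begin{itemize}
\item NCS maintains an explicit low-rank solution under insertions of variables, objective terms and constraints in total time $N^{1+o(1)}\eps^{-\cO(1)}$ (Theorem~\ref{thm:main}(a)). To our knowledge, this is the first subpolynomial amortized update time for SDPs with many constraints of arbitrary sign. It needs no strict feasibility, strict complementarity or low-rank assumption.
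\item For constant $\eps$, the total time is $N^{1+o(1)}$ even when insertions depend on the displayed solutions (Theorem~\ref{thm:main}(b)).
\item On sparse systems, the cost is governed by the distance from the warm start to the feasible set (Theorem~\ref{thm:warm}). Up to a subpolynomial factor and an extra $\eps$ of tolerance, it matches the work of reading the insertions and overwriting the rows that any method must change.
\end{itemize}
Amortization is necessary, and allowing deletions would contradict the online matrix-vector conjecture (Section~\ref{sec:limits}). NCS is a different algorithm from USBS. Our results are asymptotic, and we make no claim about practical speed.

\section{Preliminaries}

\subsection{Incremental Semidefinite Programming}

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_1,\|\cdot\|_\infty$ for the entrywise norms. A \emph{factor} is a matrix $U$ whose rows $u_i$ are unit vectors. Matrices of different widths are compared after padding with zero columns. For symmetric $C$ and $A_j$, consider
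\begin{equation}
p_\star=\max\;\ip{C}{X}\quad\text{s.t.}\quad \ip{A_j}{X}\le b_j\ \ (1\le j\le m),\quad \diag(X)=\mathbf 1,\quad X\succeq0,
\tag{P}\label{eq:P}
\end{equation}
with $p_\star=-\infty$ if the problem is infeasible. An equality counts as two inequalities. A factor $U$ is an \emph{$\eps$-solution} if
\[
\ip{C}{UU^\top}\ge p_\star-\eps\|C\|_1
\qquad\text{and}\qquad
\ip{A_j}{UU^\top}\le b_j+\eps\|A_j\|_1\quad\text{for every }j.
\]
The domain $\{X\succeq0: X_{ii}\le1\}$ reduces to~\eqref{eq:P}. Indeed, after adding a coordinate, every vector of norm at most one is the average of two unit vectors. This substitution preserves $\ell_1$ norms and multiplies the number of nonzeros by four. Other known diagonal bounds are handled by rescaling.

The instance starts empty. An \emph{insertion} adds an index, a constraint, or a new symmetric pair of nonzero entries of $C$. Let $N$ be a known bound on the total number of indices, constraints and nonzeros. We assume that the nonzeros of $C$ have magnitudes between $N^{-\cO(1)}$ and $N^{\cO(1)}$. After each insertion, the algorithm must hold an $\eps$-solution explicitly in memory, or stop and correctly report infeasibility. The sequence is \emph{oblivious} if it is fixed in advance. It is \emph{adaptive} if each insertion may depend on everything the algorithm has done so far. Real arithmetic, elementary functions and Gaussian samples have unit cost.

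\subsection{Sparse Feasibility Systems}

Most of our work concerns the case $C=0$, with constraints normalized so that $\|A_j\|_1\le1$ and $|b_j|\le1$. Constraint $j$ \emph{involves} index $i$ if row $i$ of $A_j$ is nonzero. The system is \emph{$s$-sparse} if every constraint involves at most $s$ indices and every index is involved in at most $s$ constraints. We store these incidences as lists. Appendix~\ref{app:main} reduces~\eqref{eq:P} to this case with $s=N^{o(1)}$.

Let $n\ge16$ be the number of indices. By adding unused indices, we assume that $m,s,1/\eps\le n$ throughout the sequence. Define $g_j(U):=\ip{A_j}{UU^\top}-b_j$. A factor is \emph{$\tau$-feasible at time $t$} if $g_j(U)\le\tau$ for all constraints present after $t$ insertions. We will often use that
\begin{equation}\label{eq:move}
|g_j(U)-g_j(V)|\le2\delta\quad\text{if }\|u_i-v_i\|\le\delta\text{ for all indices $i$ involved in constraint }j.
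\end{equation}

\section{Nested Centering}

A call to NCS receives a factor $V\in\RR^{n\times\kappa}$, a tolerance $\tau$ and a budget $\Delta$. It must keep supplying solutions as long as the following \emph{promise} holds:
\begin{equation}\label{eq:promise}
\text{some $\tau$-feasible factor $U$ satisfies }\|U-V\|^2\le\Delta .
\end{equation}
The call computes a central solution near $V$, sketches it, and hands the sketch to a child call with a much smaller budget. The child can fail only if the feasible set has retreated from the center. Since the center minimizes a strongly convex function, each failure certifies an increase in the minimum value, which limits the number of failures.

\paragraph{Parameters.}
Fix $\eps\in(0,\frac12]$ and an integer depth $1\le L\le\log_2n$. Let $q$ be the least odd integer above $c_0\log n$, for a sufficiently large absolute constant $c_0$. Set
\[
\delta:=\frac{\eps}{10L},\qquad \beta:=\Big(\frac{8n}{\delta^2}\Big)^{1/L},\qquad \Lambda:=\frac{qs\beta}{\delta},\qquad \nu:=2n\,2^{-q},\qquad p:=\Big\lceil \frac{8}{\sqrt\delta}\Big\rceil .
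\]
The distortion $K$ and accuracy $\gamma$ of the sketch are
\begin{equation}\label{eq:Kgamma}
(K,\gamma):=\begin{cases}(18,\ \delta)&\text{for oblivious sequences},\\ (4/\delta^2,\ p^{-8p-4})&\text{for adaptive sequences}.\end{cases}
\end{equation}
A call with budget $\delta^2<\Delta\le8n$ also uses
\[
B:=\frac{5\Delta}{\delta},\qquad \mu:=\frac{\Delta}{9qK\beta},\qquad H:=\Big\lceil\frac{5\Delta}{\mu}\Big\rceil\le46qK\beta .
\]
Our choice of $q$ ensures $\nu\le\mu/8$. \emph{With high probability} means with failure probability at most $\exp(-c(q^2+\log(1/\gamma)))$, where the constant $c$ is as large as we wish.

\subsection{The Centering Objective}

Split every factor as $U=[P,R]$, where $P$ has $\kappa$ columns. Thus $P$ lies in the coordinates already used by $V$, and $R$ lies in new ones. For $Q\succeq0$ let $h(Q):=(1+\frac1q)\tr Q^{q/(q+1)}$, and define
\begin{align}
\Phi(U)&:=4\|U-V\|^2-h(RR^\top),\label{eq:Phi}\\
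F_t(U)&:=\Phi(U)+B\max_j\,[\,g_j(U)-\tau-4\delta\,]_+ .\label{eq:F}
\end{align}
The maximum is over the constraints present at time $t$, and is zero if there are none. The first term of $\Phi$ keeps most rows near the warm start. The second acts as an entropy and spreads the new coordinates over many directions.

Both functions are unchanged if $U$ is replaced by $U^\circ:=[P,(RR^\top)^{1/2}]$. By compactness, $F_t$ therefore attains its minimum $\omega_t$ over all factors. Clearly $\omega_t$ is nondecreasing in $t$.

\begin{lemma}\label{lem:stable}
Every factor satisfies $\|U-V\|^2-\nu\le\Phi(U)\le4\|U-V\|^2$. If $F_t(U_1)$ and $F_t(U_2)$ are both at most $\omega_t+\mu$, then $\|U_1^\circ-U_2^\circ\|^2\le8q\mu$.
\end{lemma}
\noindent We derive this lemma in Appendix~\ref{app:derive}.

\subsection{Computing the Center}

The center may have high rank, so we keep it implicit. Suppose that $U=[P,R]$ agrees with $V$ outside a set $S$ of rows. A \emph{$\zeta$-representation} of $U$ is a matrix $[P',R']$ that also agrees with $V$ outside $S$ and whose rows are within distance $\zeta$ of those of $U$. The rows of $P'$ in $S$ are stored, and $R'$ is available through matrix-vector products.

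\begin{proposition}\label{prop:center}
Let $\delta^2<\Delta\le8n$, $0\le\tau\le2$ and $0<\zeta\le\gamma$. Suppose that the list $J:=\{j:g_j(V)>\tau+2\delta\}$ is given and $|J|\le s\Delta/\delta^2$. With high probability, one can compute a $\zeta$-representation of a factor $\bar U$ with $F_t(\bar U)\le\omega_t+\mu$ and $|S|\le\Delta\Lambda^{\cO(1)}$. The computation, and each later matrix-vector product, takes time $\Delta\kappa(\Lambda/\zeta)^{\cO(1)}$.
\end{proposition}
\noindent The procedure is given in Appendix~\ref{app:center}. Apart from $J$, it reads only constraints that involve a row it has moved.

\begin{algorithm}[t]
\caption{$\mathrm{NCS}(V,\tau,\Delta)$}\label{alg:ncs}
\begin{algorithmic}[1]
\STATE Throughout the call, maintain $J=\{j:g_j(V)>\tau+2\delta\}$ as constraints arrive.
\STATE If ever $|J|>s\Delta/\delta^2$, terminate all descendant calls and \textbf{fail}.
\IF{$\Delta\le\delta^2$}
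\STATE Display $V$ and accept insertions as long as $J=\emptyset$.
\ELSE
\FOR{$a=1,\ldots,H$}
\STATE Compute a center $\bar U$ for the current constraints (Proposition~\ref{prop:center}).
\STATE Compute a fresh sketch $V'$ of $\bar U$ (Section~\ref{sec:sketch}).
\STATE Run $\mathrm{NCS}(V',\tau+8\delta,\Delta/\beta)$ until it fails.
\ENDFOR
\ENDIF
\STATE \textbf{fail}
\end{algorithmic}
\end{algorithm}

\paragraph{Running Time.}
The full method runs Algorithm~\ref{alg:ncs} from the warm start $V$ with $\Delta=1,2,4,\ldots$, doubling after each failure. If a call with $\Delta\ge4n$ fails, it reports that no $\tau$-feasible factor exists.

\begin{theorem}\label{thm:warm}
Consider an $s$-sparse system undergoing constraint insertions. Let $\tau\in[0,1]$, and let $V\in\RR^{n\times\kappa}$ be $\tau$-feasible at time $0$. Put
\[
\Delta_t:=\min\{\|U-V\|^2:\ U\text{ is $\tau$-feasible at time }t\},
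\]
with $\Delta_t:=4n$ if there is no such factor. With probability at least $1-n^{-10}$, the following holds for every $t$. NCS displays a $(\tau+\eps)$-feasible factor with $\kappa+(\gamma^{-1}\log n)^{\cO(1)}$ columns, or has correctly reported that no $\tau$-feasible factor exists. Its total time through insertion $t$ is at most
\begin{equation}\label{eq:time}
(1+t+\Delta_t)\cdot\kappa\cdot(K\log n)^{\cO(L)}\,\big(s\,n^{1/L}/\gamma\big)^{\cO(1)} .
\end{equation}
\end{theorem}

Take $L=\lceil\sqrt{\log n/\log\log n}\,\rceil$, with $\eps$ constant and $s,\kappa=n^{o(1)}$. Then~\eqref{eq:time} is $(1+t+\Delta_t)n^{o(1)}$ for both kinds of sequence. On the other hand, turning $V$ into a $\tau$-feasible factor requires overwriting at least $\Delta_t/4$ rows, even with unlimited computation and knowledge of the future. For general instances we obtain our main result.

\begin{theorem}\label{thm:main}
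With probability at least $1-1/N$, an $\eps$-solution $U$ of~\eqref{eq:P} can be maintained under insertions of total size $N$, until infeasibility is correctly reported, within the following bounds.
\begin{enumerate}
\item[(a)] For oblivious sequences and $1/N\le\eps\le\frac12$, the factor has $(\eps^{-1}\log N)^{\cO(1)}$ columns and the total time is
\[
N\cdot\eps^{-\cO(1)}\cdot\exp\Big(\cO\big(\sqrt{\log N\log\log N}\big)\Big).
\]
\item[(b)] For adaptive sequences and $1/\log N\le\eps\le\frac12$, the factor has at most $\Gamma$ columns and the total time is $N\Gamma$, where
\[
\Gamma=\exp\Big(\cO\big(\eps^{-2/5}(\log N)^{3/5}\log\log N\big)\Big).
\]
\end{enumerate}
\end{theorem}
\noindent The two theorems are proved in Appendices~\ref{app:warm} and~\ref{app:main}.

\section{Warm-Starting from a Sketch}\label{sec:sketch}

Let $[P',R']$ be a $\zeta$-representation of the center $\bar U$, where $\zeta\le\gamma/100$ and $\zeta^2|S|\le\mu$. These conditions allow $1/\zeta=(\Lambda/\gamma)^{\cO(1)}$. Draw a matrix $\Psi$ with $k=(q/\gamma)^{\cO(1)}$ columns and independent $\mathcal N(0,1/k)$ entries. The \emph{sketch} $V'$ is obtained by normalizing the rows of $[P',R'\Psi]$. Only the new coordinates are compressed, so $V'$ agrees with $V$ outside $S$.

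The sketch approximates every entry of $\bar U\bar U^\top$. We need more than this: a future solution close to $\bar U$ must have a counterpart close to $V'$.

\begin{lemma}\label{lem:sketch}
Call a factor $U'$ a \emph{counterpart} of a factor $U$ if
\[
\|U'U'^\top-UU^\top\|_\infty\le3\delta\qquad\text{and}\qquad\|U'-V'\|^2\le K\big(\|U^\circ-\bar U^\circ\|^2+\mu\big).
\]
With the oblivious parameters in~\eqref{eq:Kgamma}, any factor chosen independently of $\Psi$ has a counterpart with high probability. With the adaptive parameters, with high probability every factor has a counterpart.
\end{lemma}

In the oblivious case we apply the same projection to $U$. This can distort $U$ badly when $U$ depends on $\Psi$. The adaptive case instead uses a deterministic extension property.

\begin{lemma}\label{lem:extend}
Let $U$ be a factor and $I$ a set of indices. Suppose that unit vectors $v'_i$, $i\in I$, satisfy $|\ip{v_i'}{v_l'}-\ip{u_i}{u_l}|\le p^{-8p-4}$ for all $i,l\in I$. Then there is a factor $U'$ with $u_i'=(v_i',0)$ for $i\in I$ and $\|U'U'^\top-UU^\top\|_\infty\le\delta$.
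\end{lemma}
\noindent Both lemmas are proved in Appendix~\ref{app:sketch}. The algorithm never computes a counterpart.

\section{Applications and Limits}

\subsection{MaxCut with Cuts and Branching}

For a graph with nonnegative adjacency matrix $W$ and total edge weight $w$, the Goemans--Williamson relaxation~\cite{GW} maximizes $w/2-\frac14\ip{W}{X}$. Theorem~\ref{thm:main} maintains a solution with objective error $\eps w/2$ while vertices and edges arrive. Triangle inequalities and branching decisions $X_{il}=\pm1$ may be inserted as well, and each is met to within $\cO(\eps)$. By part (b), for constant $\eps$ all relaxations along one root-to-leaf path of a branch-and-cut search take almost-linear time in total. This excludes the time spent choosing cuts and branches.

\subsection{Interactive Entity Resolution}

The relaxation in~\cite{AMYM,AM} has unit diagonal and entrywise nonnegativity constraints. Each user correction adds an index $\xi$, equalities $X_{v\xi}=0$, and inequalities $\sum_{v\in G}X_{v\xi}\ge1$ for candidate sets $G$. Corrections depend on the current output, so part (b) is the relevant guarantee. It meets each single-entry constraint to within $\eps$ and each sum to within $\eps|G|$. For candidate sets of bounded size, any constant $\ell_\infty$ tolerance can thus be maintained over the whole session in time $N^{1+o(1)}$. Here $N$ includes every nonnegativity constraint that is imposed.

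\subsection{Lower Bounds}\label{sec:limits}

Amortization cannot be avoided for explicit factors. Take two stars with $d$ leaves each, and require every leaf to have inner product $1$ with its center. Let $\eps=1/100$, and suppose that the centers currently have nonpositive inner product. Then leaves from different stars have inner product at most $2\sqrt{2\eps}<0.3$. Once the centers are required to coincide, all these inner products must exceed $0.7$, so at least $d$ rows change. If the centers have positive inner product, require them to be opposite instead.

Deletions are a more serious obstacle. The online matrix-vector (OMv) conjecture implies the following~\cite{HKNS}. Given a Boolean $d\times d$ matrix $M$, no bounded-error algorithm evaluates the Boolean products $x^\top My$ for $d$ pairs $(x,y)$, arriving online, in total time $\cO(d^{3-c})$ for a constant $c>0$.

\begin{proposition}
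Assume the OMv conjecture, and fix $\eps<\frac12$ and $c>0$. If constraints may also be deleted, no algorithm provides an $\eps$-solution or a correct report of infeasibility after every update in total time $\cO(N^{3/2-c})$.
\end{proposition}
\begin{proof}
Use indices $0,1,\ldots,2d$, and impose $X_{0,i}-X_{0,d+l}\le0$ whenever $M_{il}=1$. For a query $(x,y)$, insert $X_{0,i}\ge1$ when $x_i=1$ and $X_{0,d+l}\le-1$ when $y_l=1$. Delete these constraints afterwards. If $x^\top My=0$, the one-column factor $(1,2x-\mathbf1,\mathbf1-2y)$ is feasible. Otherwise an $\eps$-solution would give $2-2\eps\le2\eps$, so the algorithm must report infeasibility. The sequence has size $N=\cO(d^2)$.
\end{proof}

\section{Related Work}

\paragraph{Scalable and warm-started SDP solvers.}
Spectral bundle methods originate with Helmberg and Rendl~\cite{HR}, and Ding and Grimmer~\cite{DG} proved convergence rates for them. Our problem, including its per-constraint tolerance and its interactive form, is drawn from Angell and McCallum~\cite{AM}. Gaussian sketches of a square root of the matrix variable appear in~\cite{AK,SNS}. Warm starts have been analyzed for interior point methods~\cite{YW,Harish} and for path following in time-varying SDPs~\cite{BDKMU}. Those analyses assume small changes in the data and solve a global linear system at each step.

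\paragraph{Dynamic convex optimization.}
Bhattacharya, Kiss and Saranurak~\cite{BKS} maintain packing and covering linear programs under monotone updates in nearly linear total time. The closest result for SDPs is due to Adil and Saranurak~\cite{AS}. They maintain a top eigenvector under oblivious decreasing updates, which amounts to a covering SDP with one constraint. Both papers achieve multiplicative error with polylogarithmic overhead, and our additive guarantee does not subsume theirs. Using an entropy-regularized optimum to limit recomputation comes from work on decremental matching~\cite{JJST,CST}. Rebuilding at several nested scales is also a familiar device~\cite{NSW}. Online learning over correlation matrices and related sets~\cite{HKS,Christiano} bounds the number of corrections needed, but each correction in those algorithms takes polynomial time.

\paragraph{Regularization and embeddings.}
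The matrix power regularizer $h$ was used for spectral sparsification by Allen-Zhu, Liao and Orecchia~\cite{ALO}. Hardt and Woodruff~\cite{HW} showed that linear sketches are vulnerable to adaptive inputs. Lemma~\ref{lem:extend} is an additive, inner-product version of the outer extension problem of Mahabadi, Makarychev, Makarychev and Razenshteyn~\cite{MMMR}, whose near-isometric results cover one new point or subsets of the line. Its proof adapts their slowly turning spiral, and uses the preservation of convex hulls as in~\cite{NN}.

\section{Conclusion}

We showed that a growing SDP with bounded diagonal can be kept approximately solved, in explicit low-rank form, in almost-linear total time. On sparse systems, the cost of a warm start is essentially its squared distance to the feasible set. Three limitations remain. The overhead is subpolynomial rather than polylogarithmic. The dependence on $1/\eps$ is polynomial only for oblivious sequences. Finally, the $\ell_1$ normalization is weak when a constraint sums many small entries, as in the quadratic assignment relaxation studied in~\cite{AM}.

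\appendix

\section{Derivations}\label{app:derive}

\subsection{Bounds on the Regularizer}

For a matrix $E=[E_1,E_2]$ with at most $n$ rows, split after column $\kappa$, put $\phi(E):=4\|E\|^2-h(E_2E_2^\top)$. Thus $\Phi(U)=\phi(U-V)$. The value $h(E_2E_2^\top)$ is the sum of $f(x):=(1+\frac1q)x^{2q/(q+1)}$ over the singular values of $E_2$. Distinguishing whether $x^2\ge2^{-(q+1)}$ gives
\[
0\le f(x)\le3x^2+2\cdot2^{-q},\qquad 0\le f'(x)\le4x+2^{(3-q)/2}.
\]
The vector of singular values is $1$-Lipschitz in the Frobenius norm. With Cauchy--Schwarz, we obtain
\begin{gather}
\|E\|^2-\nu\le\phi(E)\le4\|E\|^2,\label{eq:range}\\
|\phi(E)-\phi(E')|\le\big(8\|E\|+8\|E'\|+1\big)\|E-E'\|.\label{eq:lip}
\end{gather}

We next show that, for $Z\succ0$ and $Q\succeq0$,
\begin{equation}\label{eq:young}
\ip ZQ-h(Q)+\frac1q\tr Z^{-q}\ \ge\ \frac{\lambda_{\min}(Z)}q\,\big\|Q^{1/2}-Z^{-(q+1)/2}\big\|^2 .
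\end{equation}
For scalars, put $\sigma=q/(q+1)$ and $Q=yZ^{-(q+1)}$. The weighted AM--GM inequality gives $y^\sigma\le(2\sigma-1)y+(2-2\sigma)\sqrt y$. Hence the left side equals
\[
Z^{-q}\Big(y-\frac{y^\sigma}\sigma+\frac1q\Big)\ \ge\ \frac{Z^{-q}}q(\sqrt y-1)^2=\frac Zq\big(Q^{1/2}-Z^{-(q+1)/2}\big)^2 .
\]
For matrices, take orthonormal eigenbases $(e_a)$ of $Z$ and $(f_c)$ of $Q$. Apply the scalar inequality to each pair of eigenvalues and sum with weights $\ip{e_a}{f_c}^2$. These weights are doubly stochastic, which proves~\eqref{eq:young}.

Equality holds at $Q=Z^{-(q+1)}$. By continuity, $h(Q)=\inf_{Z\succ0}\{\ip ZQ+\frac1q\tr Z^{-q}\}$, so $h$ is concave.

\subsection{Strong Convexity}

Define the \emph{mixture} of factors $U_a=[P_a,R_a]$, $1\le a\le T$, to be $\bar U=[\bar P,\bar R]$, where
\begin{equation}\label{eq:mix}
\bar P:=\frac1T\sum_aP_a,\qquad \bar R:=\frac1{\sqrt T}\big[P_1-\bar P,\,R_1,\,\ldots,\,P_T-\bar P,\,R_T\big].
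\end{equation}
Then $\bar U\bar U^\top=\frac1T\sum_aU_aU_a^\top$, so $\bar U$ is a factor. We claim that
\begin{equation}\label{eq:sc}
\Phi(\bar U)\le\frac1T\sum_a\Big(\Phi(U_a)-\frac1{2q}\|U_a^\circ-\bar U^\circ\|^2\Big).
\end{equation}
On factors, $\|U-V\|^2=2n-2\ip PV$ is affine in $P$, so only $h$ needs attention. Put $Q_a=R_aR_a^\top$ and
\[
\bar Q=\bar R\bar R^\top=\frac1T\sum_a\big(Q_a+(P_a-\bar P)(P_a-\bar P)^\top\big).
\]
We may assume $\bar Q\succ0$, by adding a vanishing multiple of $I$ to every $Q_a$. Since $\tr\bar Q\le n+1\le2^q$, the matrix $Z=\bar Q^{-1/(q+1)}$ satisfies $Z\succeq I/2$. Applying~\eqref{eq:young} to each $Q_a$ gives
\[
h(\bar Q)=\ip Z{\bar Q}+\frac1q\tr Z^{-q}\ge\frac1T\sum_a\Big(h(Q_a)+\frac1{2q}\|Q_a^{1/2}-\bar Q^{1/2}\|^2+\frac12\|P_a-\bar P\|^2\Big),
\]
which proves~\eqref{eq:sc}.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The first statement is~\eqref{eq:range}. The penalty in~\eqref{eq:F} is convex in $UU^\top$. For the mixture of $U_1$ and $U_2$, inequality~\eqref{eq:sc} therefore gives
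\[
\omega_t\le F_t(\bar U)\le\omega_t+\mu-\frac1{8q}\|U_1^\circ-U_2^\circ\|^2.\qedhere
\]
\end{proof}

\section{Solving the Centering Problem}\label{app:center}

We use two standard facts. The first is the Gaussian form of the Johnson--Lindenstrauss lemma~\cite{JL}. If $\Psi$ has $k$ columns and independent $\mathcal N(0,1/k)$ entries, then for fixed $x$ and $\zeta\in(0,1)$,
\begin{equation}\label{eq:jl}
\Pr\big[\,\big|\|\Psi^\top x\|^2-\|x\|^2\big|>\zeta\|x\|^2\,\big]\le2e^{-\zeta^2k/8}.
\end{equation}
Thus, for $\zeta\le\gamma$, we can estimate the row norms of an implicit matrix to relative error $\zeta$ with high probability, using $(q/\zeta)^{\cO(1)}$ matrix-vector products. Inner products of rows are estimated by polarization.

The second is the regret bound for exponential weights~\cite{FS}. For any gain vectors $r_1,\ldots,r_T\in[-6,6]^{m+1}$, the distributions $\pi_a\propto\exp(\eta\sum_{c<a}r_c)$, with a suitable $\eta$ depending only on $m$ and $T$, satisfy
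\begin{equation}\label{eq:hedge}
\max_j\frac1T\sum_ar_{a,j}\le\frac1T\sum_a\ip{\pi_a}{r_a}+\cO\Big(\sqrt{\log(m+1)/T}\Big).
\end{equation}

\subsection{A Linear Penalty}

\begin{lemma}\label{lem:linear}
Let $M\ge1$ and $0<\theta\le\frac12$ satisfy $4qM/\theta\le2^q$, and let $0<\zeta\le\gamma$. Let $W$ be symmetric, with at most $M$ nonzeros and $\|W\|_1\le M$. Let $S$ index its nonzero rows, and put $G(U):=\Phi(U)+\ip W{UU^\top}$. With high probability, one can compute a $\zeta$-representation of a factor $\hat U$ that agrees with $V$ outside $S$ and satisfies
\[
G(\hat U)\le\min_UG(U)+\nu+\cO(\sqrt\theta M).
\]
The computation, and each matrix-vector product, takes time $M\kappa\,(q/(\theta\zeta))^{\cO(1)}$.
\end{lemma}

\begin{proof}
\emph{Restricting to $S$.} The block-diagonal part of $Q$, for the partition $(S,S^c)$, is the average of $Q$ and an orthogonal conjugate of $Q$. Concavity gives $h(Q)\le h(Q_{SS})+h(Q_{S^cS^c})$. By~\eqref{eq:range}, $\Phi(U)\ge\phi((U-V)_S)-\nu$. Moreover, $\Phi(U)=\phi((U-V)_S)$ if $U=V$ outside $S$. At a cost of $\nu$, we may therefore discard all rows outside $S$.

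\emph{Rescaling.} Let $d_i=1+\theta\sum_l|W_{il}|$ and $D=\Diag(d)$, so that $\tr D\le2M$. Put $\tilde V=D^{1/2}V$ and $\tilde W=D^{-1/2}WD^{-1/2}$. Diagonal dominance gives $\pm\tilde W\preceq I/\theta$. For an arbitrary matrix $Y$, define
\[
\tilde G(Y):=\phi(Y-\tilde V)+\ip{\tilde W}{YY^\top}.
\]
Every factor satisfies $\|(D^{1/2}-I)(U-V)\|^2\le4\theta M$. Hence~\eqref{eq:lip} gives
\begin{equation}\label{eq:rescale}
|\tilde G(D^{1/2}U)-G(U)|=\cO(\sqrt\theta M).
\end{equation}
Let $\tilde G_\star$ be the minimum of $\tilde G(D^{1/2}U)$ over factors. Taking $U=V$ shows that $\tilde G_\star\le M$.

\emph{The dual function.} Let $x(Y)$ be the vector of squared row norms of $Y$. Consider multipliers $z$ with $Z:=4I+\tilde W+\Diag(z)\succ0$. For $Y=[P,R]$ and $Q=RR^\top$,
\[
\tilde G(Y)+\ip z{x(Y)-d}=\ip Z{PP^\top}-8\ip P{\tilde V}+\ip ZQ-h(Q)+4\tr D-\ip zd .
\]
Completing the square and using~\eqref{eq:young}, we see that this is minimized at $Y_z:=[\,4Z^{-1}\tilde V,\ Z^{-(q+1)/2}\,]$. Its minimum is $-\psi(z)$, where
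\[
\psi(z):=\ip zd-4\tr D+16\ip{\tilde V}{Z^{-1}\tilde V}+\frac1q\tr Z^{-q}.
\]
In particular, $-\psi(z)\le\tilde G_\star$. Writing $x=x(Y_z)$, we have $\nabla\psi(z)=d-x$. Set $\rho=q/\theta^5$ and $\gap(z):=\rho\|x-d\|_1-\ip z{x-d}$. Then
\begin{equation}\label{eq:gap}
\tilde G(Y_z)+\rho\|x-d\|_1=-\psi(z)+\gap(z)\le\tilde G_\star+\gap(z).
\end{equation}

\emph{Bounds on a sublevel set.} Evaluating the Lagrangian at $P=\tilde V$ and $Q=Z^{-(q+1)}$ gives $\psi(z)\ge-M+\frac1q\tr Z^{-q}$. At $z_0=\theta^{-1}\mathbf1$ we have $Z\succeq4I$ and $\psi(z_0)\le3M/\theta$. Whenever $\psi(z)\le\psi(z_0)$, it follows that
\begin{equation}\label{eq:sublevel}
\tr Z^{-q}\le4qM/\theta\le2^q,\qquad Z\succeq I/2,\qquad\|x\|_1=\|Y_z\|^2=\cO(qM/\theta).
\end{equation}
For a direction $e$, write $E=\Diag(e)$. The second derivative of $\psi$ in this direction is
\[
32\ip{\tilde V}{Z^{-1}EZ^{-1}EZ^{-1}\tilde V}+\sum_{a=1}^{q+1}\tr\big(Z^{-a}EZ^{-(q+2-a)}E\big).
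\]
By H\"older's inequality, each trace is at most $\|e\|_\infty^2\tr Z^{-q-2}$. If $\|e\|_\infty\le1/(4q)$, then $Z+yE\succeq(1-\frac1{2q})Z$ for $0\le y\le1$. Along this segment, $\tr Z^{-q-2}$ therefore grows by at most a constant factor. Consequently,
\begin{equation}\label{eq:smooth}
\psi(z+e)\le\psi(z)-\ip{x-d}e+\cO(q^2M/\theta)\,\|e\|_\infty^2 .
\end{equation}

\emph{The iteration.} We run the conditional gradient method on the box $\|z\|_\infty\le\rho$, starting from $z_0$. At each step, compute an estimate $\tilde x$ with $2\rho\|\tilde x-x\|_1\le\theta M/2$. If the gap evaluated with $\tilde x$ is at most $\theta M$, stop. In that case $\gap(z)\le2\theta M$. Otherwise add
\[
e=\eta\big(\rho\sign(\tilde x-d)-z\big),\qquad \eta=c\,\theta^2/(q\rho)^2,
\]
to $z$, where $c$ is a small absolute constant. We have $\ip{x-d}e\ge\eta\theta M/2$ and $\|e\|_\infty\le2\eta\rho$. By~\eqref{eq:smooth}, $\psi$ decreases by at least $\eta\theta M/4$. Thus~\eqref{eq:sublevel} is preserved, and the method stops within $\cO(1/(\eta\theta^2))$ steps.

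\emph{Recovering a factor.} At termination, \eqref{eq:range} and~\eqref{eq:sublevel} give $\tilde G(Y_z)\ge-\cO(qM/\theta^2)$. Then~\eqref{eq:gap} yields $\|x-d\|_1=\cO(\theta^3M)$, and so $\|Y_z\|^2=\cO(M)$. Let $\hat U$ be $Y_z$ with its rows normalized. We have
\[
\|D^{1/2}\hat U-Y_z\|^2=\sum_i\big(\sqrt{x_i}-\sqrt{d_i}\big)^2\le\|x-d\|_1=\cO(\theta^3M).
\]
By~\eqref{eq:lip}, $\tilde G$ is $\cO(\sqrt M/\theta)$-Lipschitz on matrices of norm $\cO(\sqrt M)$. Together with~\eqref{eq:gap}, this gives $\tilde G(D^{1/2}\hat U)\le\tilde G_\star+\cO(\sqrt\theta M)$. Now apply~\eqref{eq:rescale}.

\emph{Implementation.} The matrix $Z$ has $\cO(M)$ nonzeros and spectrum in $[\frac12,3\rho]$. The series $(3\rho)^{-1}\sum_{a<l}(I-Z/(3\rho))^a$ approximates $Z^{-1}$ to operator error $2e^{-l/(6\rho)}$. Substitute it for $Z^{-1}$ in $Y_z$, noting that $(q+1)/2$ is an integer. Since $x_i\ge(3\rho)^{-(q+1)}$ and $M\le2^q$, degree $l=(q/(\theta\zeta'))^{\cO(1)}$ makes every row accurate to relative error $\zeta'$. By~\eqref{eq:jl}, we can then estimate every $x_i$ to relative error $\cO(\zeta')$. In view of~\eqref{eq:sublevel}, a choice $1/\zeta'=(q/(\theta\zeta))^{\cO(1)}$ supplies the required $\tilde x$. Dividing the final approximate rows by their estimated norms gives the representation.
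\end{proof}

\subsection{Proof of Proposition~\ref{prop:center}}

We run exponential weights for $T=\Theta(q(B/\mu)^2)$ rounds. There is one expert for each constraint, and an expert $0$ whose gain is always zero. Only constraints in a growing set $J_a$ are examined, starting from $J_1=J$. Round $a$ has three steps.
\begin{enumerate}
\item Set $W_a=B\sum_{j\in J_a}\pi_{a,j}A_j$. Use Lemma~\ref{lem:linear} to find $\hat U_a$ that minimizes $\Phi(U)+\ip{W_a}{UU^\top}$ to within $\mu/4$.
\item Write $e_{a,j}:=g_j(\hat U_a)-\tau-4\delta$. For $j\in J_a$, let the gain $r_{a,j}$ be an estimate of $e_{a,j}$ with error at most $\mu/(8B)$. All other gains are zero.
\item Estimate $\|\hat u_{a,i}-v_i\|^2=2-2\ip{\hat u_{a,i}}{v_i}$ to within $\delta^2/4$ for each changed row, and flag the row if the estimate exceeds $\delta^2/2$. Obtain $J_{a+1}$ from $J_a$ by adding every constraint that involves a flagged row.
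\end{enumerate}
The output $\bar U$ is the mixture~\eqref{eq:mix} of $\hat U_1,\ldots,\hat U_T$.

\paragraph{Cost.}
We have $\|W_a\|_1\le B$. Comparing $\hat U_a$ with $V$ and using~\eqref{eq:range} gives
\[
\|\hat U_a-V\|^2\le2B+\mu/4+\nu\le3B.
\]
At most $12B/\delta^2$ rows are flagged in each round, so $|J_a|\le s(\Delta+12TB)/\delta^2$. Lemma~\ref{lem:linear} therefore applies with $M=\Delta\Lambda^{\cO(1)}$ and $\theta=c(\mu/M)^2=\Lambda^{-\cO(1)}$, for a small constant $c$. Its hypothesis $4qM/\theta\le2^q$ holds for large $c_0$, because $M/\theta\le(nq)^{\cO(1)}$ with an exponent independent of $c_0$.

Every expert outside $J_a$ has unnormalized weight one. Hence the needed entries of $\pi_a$ take $\cO(|J_a|)$ time to compute. The estimates in steps 2 and 3 come from~\eqref{eq:jl} and representations of accuracy $\zeta\Lambda^{-\cO(1)}$. Finally, row $i$ of a mixture is the image of $T^{-1/2}(\hat u_{1,i},\ldots,\hat u_{T,i})$ under a linear isometry. Applying~\eqref{eq:mix} to the representations thus gives a $\zeta$-representation of $\bar U$, with $|S|\le s|J_T|$. This proves the bounds on size and time.

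\paragraph{Accuracy.}
If $j\notin J_{a+1}$, then $g_j(V)\le\tau+2\delta$, and each row involved in $j$ moves by at most $\delta$ in round $a$. By~\eqref{eq:move}, $e_{a,j}\le0=r_{a,j}$. Each $j$ belongs to $J_{a+1}\setminus J_a$ for at most one $a$, and $e_{a,j}\le2$ always. Therefore every constraint satisfies
\[
g_j(\bar U)-\tau-4\delta=\frac1T\sum_ae_{a,j}\le\frac1T\sum_ar_{a,j}+\frac\mu{8B}+\frac2T .
\]
Expert $0$ accounts for the positive part in~\eqref{eq:F}. Combining this bound with~\eqref{eq:sc} and~\eqref{eq:hedge} gives
\[
F_t(\bar U)\le\frac1T\sum_a\Big(\Phi(\hat U_a)+B\sum_{j\in J_a}\pi_{a,j}e_{a,j}\Big)+\frac\mu4+\cO\big(B\sqrt{q/T}\big).
\]
For every factor $U$, we have $\Phi(U)+B\sum_{j\in J_a}\pi_{a,j}(g_j(U)-\tau-4\delta)\le F_t(U)$. By step 1, each term in the average is thus at most $\omega_t+\mu/4$. A sufficiently large constant in $T$ gives $F_t(\bar U)\le\omega_t+\mu$. \qed

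\section{Additional Details on Sketching}\label{app:sketch}

\subsection{Proof of Lemma~\ref{lem:extend}}

If $I$ is empty, take $U'=U$. Otherwise let $\cK$ be the convex hull of $\{\pm u_i:i\in I\}$, and put $\lambda=p^4$.

\paragraph{Decomposing the rows.}
For a row $x$ of $U$ and $0\le a<p$, let $x^{(a)}$ be the nearest point to $x$ in $\lambda^a\cK$. Set $x^{(-1)}=0$ and $x^{(p)}=x$, and define $x_a=x^{(a)}-x^{(a-1)}$ for $0\le a\le p$. The sets $\lambda^a\cK$ are nested and contain $0$. The projection inequality gives $\|x-x^{(a-1)}\|^2\ge\|x-x^{(a)}\|^2+\|x_a\|^2$, and therefore
\begin{equation}\label{eq:pieces}
x=\sum_{a=0}^px_a,\qquad\sum_{a=0}^p\|x_a\|^2\le1.
\end{equation}
Let $y$ be any row, possibly $x$ itself. For $0\le c<a<p$, both vectors $\pm\lambda y^{(c)}$ lie in $\lambda^a\cK$. Optimality of $x^{(a)}$ implies
\[
\lambda\,|\ip{x-x^{(a)}}{y^{(c)}}|\le\ip{x-x^{(a)}}{x^{(a)}}\le\tfrac14 .
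\]
The left side vanishes if $a=p$ or $c=-1$. For $c\le a-2$, write $x_a=(x-x^{(a-1)})-(x-x^{(a)})$ and $y_c=y^{(c)}-y^{(c-1)}$, and apply this bound four times. By symmetry,
\begin{equation}\label{eq:orth}
|\ip{x_a}{y_c}|\le1/\lambda\qquad\text{whenever }|a-c|\ge2 .
\end{equation}

\paragraph{Rotating the pieces.}
For $a<p$, write $x_a=\sum_{i\in I}\alpha_iu_i$ with $\|\alpha\|_1\le2\lambda^p$, and set $x_a'=\sum_{i\in I}\alpha_iv_i'$. For the row with index $i\in I$ we have $x_0=u_i$ and all other pieces vanish. There we choose $x_0'=v_i'$ and $x_a'=0$ for $a\ge1$. By hypothesis,
\begin{equation}\label{eq:transfer}
|\ip{x_a'}{y_c'}-\ip{x_a}{y_c}|\le4\lambda^{2p}p^{-8p-4}=4/p^4\qquad(a,c<p).
\end{equation}
With $\vartheta_a=\pi a/(2p)$, define
\[
\tilde x:=\Big(\sum_{a<p}\cos\vartheta_a\;x_a',\ \ \sum_{a\le p}\sin\vartheta_a\;x_a\Big).
\]
The row with index $i\in I$ is sent to $(v_i',0)$. Since $\cos\vartheta_p=0$, inequality~\eqref{eq:transfer} shows that $\ip{\tilde x}{\tilde y}$ is within $4/p^2$ of
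\[
\sum_{a,c}\cos(\vartheta_a-\vartheta_c)\ip{x_a}{y_c}.
\]
Compare this sum with $\ip xy=\sum_{a,c}\ip{x_a}{y_c}$. Terms with $a=c$ agree. By~\eqref{eq:pieces}, terms with $|a-c|=1$ contribute an error of at most $2(1-\cos\frac\pi{2p})\le3/p^2$. By~\eqref{eq:orth}, the remaining terms contribute at most $(p+1)^2/\lambda\le4/p^2$. Hence
\[
|\ip{\tilde x}{\tilde y}-\ip xy|\le11/p^2\le\delta/4
\]
for all pairs of rows, including equal ones. After normalizing the vectors $\tilde x$, the error is at most $(\delta/2)/(1-\delta/4)\le\delta$. The rows indexed by $I$ are already unit vectors and do not change. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

Write $\bar U=[\bar P,\bar R]$. After padding with zero columns, $\bar R=(\bar R\bar R^\top)^{1/2}O$ for a matrix $O$ with orthonormal rows. Extend $\Psi$ by unused Gaussian rows to match this padding. Replace $U=[P,R]$ by $[P,(RR^\top)^{1/2}O]$. This preserves $UU^\top$ and ensures that $\|U-\bar U\|=\|U^\circ-\bar U^\circ\|$.

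Let $w_i$ be the rows of $[P',R']$, and let $\Pi=I_\kappa\oplus\Psi^\top$. Then $v_i'=\Pi w_i/\|\Pi w_i\|$. By~\eqref{eq:jl}, with high probability $\Pi$ preserves the squared norms of any $\cO(n^2)$ prescribed vectors to relative error $\gamma/100$.

\paragraph{Oblivious sequences.}
Prescribe the vectors $u_i\pm u_l$, $w_i$ and $u_i-w_i$, and set $u_i'=\Pi u_i/\|\Pi u_i\|$. Polarization gives $\|U'U'^\top-UU^\top\|_\infty\le\gamma=\delta$. Moreover,
\[
\|u_i'-v_i'\|\le\frac{2\|\Pi(u_i-w_i)\|}{\|\Pi u_i\|}\le3\|u_i-w_i\|.
\]
Summing the squares yields $\|U'-V'\|^2\le18(\|U-\bar U\|^2+\zeta^2|S|)\le18(\|U-\bar U\|^2+\mu)$.

\paragraph{Adaptive sequences.}
Prescribe only the vectors $w_i\pm w_l$. Since $\zeta\le\gamma/100$, we obtain $\|V'V'^\top-\bar U\bar U^\top\|_\infty\le\gamma$. This event does not involve $U$.

Given any $U$, let $I=\{i:\|u_i-\bar u_i\|\le\delta\}$. Replace $u_i$ by $\bar u_i$ for $i\in I$, which changes inner products by at most $2\delta$. Apply Lemma~\ref{lem:extend} to the resulting factor. We obtain $U'$ that agrees with $V'$ on $I$ and satisfies $\|U'U'^\top-UU^\top\|_\infty\le3\delta$. Finally,
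\[
\|U'-V'\|^2\le4(n-|I|)\le4\delta^{-2}\|U-\bar U\|^2 ,
\]
so $U'$ is a counterpart of $U$. \qed

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}

Assume for now that every use of Proposition~\ref{prop:center} and Lemma~\ref{lem:sketch} succeeds. For each call that computes centers, and each time $t$, fix a minimizer $U_t$ of its objective $F_t$. In the oblivious case, these minimizers depend only on the inputs of the call and on the fixed sequence. They are thus independent of the sketches drawn by the call, and we apply Lemma~\ref{lem:sketch} to all of them. There are at most $n+1$ such minimizers.

\begin{lemma}\label{lem:nofail}
A call does not fail at a time when its promise~\eqref{eq:promise} holds.
\end{lemma}

\begin{proof}
Suppose that the promise holds at time $t^*$, with witness $U$. Then it holds at all earlier times. By~\eqref{eq:move}, every constraint in $J$ involves an index with $\|u_i-v_i\|>\delta$. There are at most $\Delta/\delta^2$ such indices, and none if $\Delta\le\delta^2$. Hence the tests on $J$ cannot cause a failure. This proves the lemma for the deepest calls, and we continue by induction upward.

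Let $\Delta>\delta^2$. For $t\le t^*$, Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:omega}
-\nu\le\omega_t\le F_t(U)\le4\Delta .
\end{equation}
The penalty term of $F_t(U_t)$ is therefore at most $4\Delta+\nu\le B\delta$. Thus $U_t$ is $(\tau+5\delta)$-feasible at time $t$.

Consider a child created at time $t$ from a center $\bar U$. Suppose that $t\le t'\le t^*$ and $\omega_{t'}\le\omega_t+\mu$. Then
\[
F_t(U_{t'})\le F_{t'}(U_{t'})\le\omega_t+\mu,
\]
so Lemma~\ref{lem:stable} gives $\|U_{t'}^\circ-\bar U^\circ\|^2\le8q\mu$. A counterpart of $U_{t'}$ is $(\tau+8\delta)$-feasible at time $t'$. Its squared distance from $V'$ is at most $9qK\mu=\Delta/\beta$. This is the child's promise, so by induction the child does not fail at time $t'$.

Consequently, $\omega$ increases by more than $\mu$ between the creation and the failure of any child that fails by time $t^*$. If all $H$ children had failed, the total increase would exceed $H\mu\ge5\Delta$. This contradicts~\eqref{eq:omega}.
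\end{proof}

\paragraph{Correctness.}
Every root call has $\Delta\le8n$, so the recursion has depth at most $L$. A displayed factor has tolerance at most $\tau+8L\delta+2\delta\le\tau+\eps$ and at most $\kappa+Lk$ columns. Any two factors are within squared distance $4n$. By Lemma~\ref{lem:nofail}, a root call with $\Delta\ge4n$ therefore fails only if no $\tau$-feasible factor exists. The same lemma shows that the budgets of the root calls started by time $t$ sum to $\cO(1+\Delta_t)$.

\paragraph{Bookkeeping.}
For each row, keep a stack of its versions in the at most $L+1$ live calls, omitting trailing zeros. The tops of the stacks form the displayed factor. Creating or removing a child touches only the rows in $S$. The child's initial list is found by checking its parent's list and the constraints that involve $S$. Each new constraint is checked once against each live call, at total cost $\cO(L^2s^2(\kappa+Lk))$. All root calls share one list, which is empty at time $0$.

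\paragraph{Total time.}
Under a root with budget $\Delta$, there are at most $H^\ell$ calls at depth $\ell$. Each computes at most $H$ centers with budget $\Delta/\beta^\ell$. By Proposition~\ref{prop:center}, the centers, their sketches and the associated bookkeeping cost at most
\[
\sum_{\ell<L}H^{\ell+1}\frac{\Delta}{\beta^\ell}\,(\kappa+Lk)\,(\Lambda/\gamma)^{\cO(1)}\ \le\ \Delta\,\kappa\,(46qK)^L\,(\Lambda/\gamma)^{\cO(1)}.
\]
Since $\gamma\le\delta$, we have $\Lambda\le(qsn^{1/L}/\gamma)^{\cO(1)}$. Summing over root calls and adding the cost of the $t$ insertions proves~\eqref{eq:time}.

\paragraph{Failure probability.}
All bounds above hold until the first unsuccessful random step. Up to that point, the number of events on which we rely is at most $n^{\cO(1)}(qK)^{\cO(L)}\gamma^{-\cO(1)}$. Its logarithm is $\cO(q^2+\log(1/\gamma))$. Each event holds with high probability conditionally on the past, because each step uses fresh randomness. A union bound gives failure probability at most $n^{-10}$. \qed

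\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eps'=\eps/4$. We treat all indices as present from the start, since an unused index affects neither feasibility nor the optimal value.

\subsection{Reduction to a Sparse System}

First ignore the objective. Scale each constraint so that $\|A_j\|_1=1$. Constraints with $A_j=0$ or $|b_j|>1$ are vacuous or immediately infeasible. Let $w=\lceil(2N)^{1/L}\rceil$.

\paragraph{Indices that occur often.}
Make each original index the root of a $w$-ary tree of depth $L$, whose other nodes are new indices created when needed. Tie each node $c$ to its parent $c'$ by $X_{cc'}\ge1$. Each occurrence of the original index in a nonzero entry of a constraint is assigned its own leaf. There are enough leaves because $w^L\ge2N$.

\paragraph{Constraints with many terms.}
A constraint now reads $\sum_e\alpha_e\xi_e\le b_j$. Here $\alpha_e>0$, $\sum_e\alpha_e=1$, and each $\xi_e$ is plus or minus the inner product of two leaves. Place these terms at the leaves of another tree, with arity at most $w$ and depth at most $L$. For each internal node $v$, let $\alpha_v$ be the total weight below it, and create two new indices whose inner product we call $\xi_v$. Replace the constraint by
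\[
\frac12\Big(\sum_{c\text{ child of }v}\frac{\alpha_c}{\alpha_v}\,\xi_c-\xi_v\Big)\le0\quad\text{for every internal node }v,\qquad\xi_{\mathrm{root}}\le b_j .
\]

The new system is normalized and $(2w+2)$-sparse. It has $\cO(NL)$ indices and constraints, and can be built online. Every exact solution of the original system extends to it: copy each vector down its tree, and let each $\xi_v\in[-1,1]$ be the weighted average of its children.

Conversely, consider an $\eps_0$-feasible factor of the new system. Every copy is within $L\sqrt{2\eps_0}$ of its original. By induction up the tree of terms, $\sum_e\alpha_e\xi_e\le b_j+(2L+1)\eps_0$. The original rows therefore violate each original constraint by at most
\[
2L\sqrt{2\eps_0}+(2L+1)\eps_0\le\eps',\qquad\text{where }\eps_0:=\big(\eps'/(6L)\big)^2 .
\]
Apply Theorem~\ref{thm:warm} with $V=\mathbf1$, $\tau=0$, accuracy $\eps_0$ and $n=\Theta(NL+1/\eps_0)$. Then $\log n=\cO(\log N)$ and $\delta=\Theta(\eps^2/L^3)$. One such \emph{run} takes time
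\begin{equation}\label{eq:run}
N\cdot(K\log N)^{\cO(L)}\big(N^{1/L}/\gamma\big)^{\cO(1)}.
\end{equation}

\subsection{Maintaining the Objective}

Divide the sequence into epochs. Each epoch freezes a copy $C_0$ of $C$ and ends when $\|C\|_1>(1+\eps')\|C_0\|_1$. There are $\cO(\eps^{-1}\log N)$ epochs. Since insertions only add new entries, $\|C-C_0\|_1\le\eps'\|C_0\|_1$ within an epoch.

During an epoch, perform a run with the additional constraint $\ip{C_0}X\ge\lambda$, starting at $\lambda=\|C_0\|_1$. Whenever the run reports infeasibility, lower $\lambda$ by $\eps'\|C_0\|_1$ and start a new run on all constraints received so far. If a run with $\lambda\le-\|C_0\|_1$ reports infeasibility, the additional constraint was vacuous and~\eqref{eq:P} is infeasible.

An infeasible threshold stays infeasible under insertions. Hence the optimal value for $C_0$ is always at most $\lambda+\eps'\|C_0\|_1$, and $p_\star\le\lambda+2\eps'\|C_0\|_1$. The displayed factor satisfies
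\[
\ip C{UU^\top}\ge\lambda-2\eps'\|C_0\|_1\ge p_\star-4\eps'\|C_0\|_1\ge p_\star-\eps\|C\|_1 ,
\]
so it is an $\eps$-solution.

There are $\cO(\eps^{-2}\log N)$ runs. For an oblivious sequence, the input to each run is fixed once we condition on the earlier runs. Theorem~\ref{thm:warm} therefore applies to every run, and a union bound gives failure probability at most $1/N$.

\subsection{Choosing the Depth}

For part (a), we have $K=18$ and $\gamma=\Theta(\eps^2/L^3)$. Taking $L=\lceil\sqrt{\log N/\log\log N}\,\rceil$ in~\eqref{eq:run} gives the stated time.

For part (b), we have $K=(L/\eps)^{\cO(1)}$ and $\log(1/\gamma)=\cO(L^{3/2}\eps^{-1}\log(L/\eps))$. Take $L=\lceil(\eps\log N)^{2/5}\rceil$. The logarithm of the factor multiplying $N$ in~\eqref{eq:run} is then
\[
\cO\Big(\frac{\log N}L+\frac{L^{3/2}}\eps\log\log N\Big)=\cO\big(\eps^{-2/5}(\log N)^{3/5}\log\log N\big).
\]
In both cases the number of runs is absorbed into the bound, and the number of columns follows from Theorem~\ref{thm:warm}. \qed

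\end{document}
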